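# Every Mirror Operator Is Dominated by a Mirror Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror-free proximal methods replace the gradient of a mirror map by a monotone operator $H$. We show that in $\mathbb R^d$ one can always go back: $H$ is relatively smooth with respect to some convex function $\phi$. If $H$ is bounded by $G$, then $\phi$ can be taken $dG$-Lipschitz, in any norm. The constant $d$ is optimal in every dimension. Alternatively, the range of $\phi$ can be bounded by $4d$ times the generalized Bregman diameter of $H$, which is optimal up to a constant. As consequences, we remove the error floor for operator relatively Lipschitz variational inequalities, and we show that monotone operators on $\mathbb R^d$ can be singular only where convex functions can.

## 1 Introduction

Given a monotone operator $F$ on a convex set $\mathcal Z\subseteq\mathbb R^d$, a variational inequality (VI) asks for a point $z^*$ with

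$$\langle F(z),z^*-z\rangle\le\epsilon\qquad\forall z\in\mathcal Z. \tag{1}$$

Mirror prox (Nemirovski, 2004) and dual extrapolation (Nesterov, 2007) reach $\epsilon=O(1/K)$ in $K$ iterations whenever $F$ is Lipschitz relative to a mirror map (Cohen et al., 2021).

Vyas and Bullins (2026) observed that the updates and the Bregman divergence still make sense when the gradient of the mirror map is replaced by a *mirror operator* $H$. If $F$ is $L$-relatively Lipschitz with respect to $H$, their Theorem 3.3 bounds the error of mirror-free mirror prox by

$$\frac LK\,\omega_H(z,z_1)+2L\delta . \tag{2}$$

Here $\omega_H$ is a generalized Bregman divergence, and $\delta$ bounds the integrals of $H$ around triangles.

We ask how much generality this adds. **Given a monotone operator $H$, is there a mirror map $\phi$ of comparable size with $\omega_H\le\omega_\phi$?** Every problem that is smooth or Lipschitz relative to $H$ would then be so relative to $\phi$.

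A large quadratic works when $H$ is Lipschitz, but it brings back the constant that relative conditions are meant to avoid. We want a bound that involves no derivative of $H$. Our contributions are the following.

- Every monotone operator with values in a convex body $\mathcal B$ is dominated by a convex function with subgradients in $d\mathcal B$ (Theorem 3.2). Continuity is not needed.
- Every continuous monotone operator of generalized Bregman diameter $\Omega$ is dominated by a convex function of range at most $4d\Omega$ (Theorem 3.4).
- The constant in the first result and the order in the second are optimal, even for operators arbitrarily close to the identity (Theorem 5.1).

### 1.1 Applications

The term $2L\delta$ in (2) does not decrease with $K$. With a dominating mirror map, the error is at most $4dL\Omega/K$, whatever the value of $\delta$. This is a statement about the reach of mirror maps. Ours comes from an elliptic equation, and we claim neither that it is cheap to evaluate nor that it saves oracle calls over cutting-plane methods.

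Loop integrals also prevent generalized divergences from telescoping. Domination restores a telescoping bound in expectation along every martingale.

A third application concerns the points where a monotone operator is multivalued. For subdifferentials, Zajíček (1979) characterized these sets by coverings with difference-of-convex (d.c.) surfaces. For general monotone operators, Zajíček (1978) obtained Lipschitz surfaces; see also Alberti and Ambrosio (1999). Veselý (1986) added a finite convexity property along lines, which suffices when the surfaces are curves. We obtain d.c. surfaces in every dimension and codimension, for which we know of no earlier proof.

### 1.2 Related Work

Relative smoothness with respect to a function was developed by Birnbaum et al. (2011) and Lu et al. (2018), among others. Gunasekar et al. (2021) study mirror descent for general metric tensors and discuss when such a tensor *equals* a Hessian. Srebro et al. (2011), following Pisier (1975), build mirror maps adapted to a fixed norm from martingale inequalities. Our metric varies from point to point, and we ask for a Hessian above it.

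The decomposition of Asplund (1970) extracts a maximal subdifferential lying *below* a monotone operator. That part can be trivial for a nonlinear operator (Borwein and Wiersma, 2007). We have not found the opposite question in the literature.

Our tools are borrowed from elliptic equations and convexity. Reading an equation on the lower contact set of its solution is the Alexandrov–Bakelman–Pucci method, as used by Cabré (2008) and, for convex envelopes, by Alvarez et al. (1997). The comparison of volume with flux is familiar from capillarity (Concus and Finn, 1974). Theorem 3.4 also uses the concavity maximum principle of Korevaar (1983) and an integration by parts from the theory of moment measures (Cordero-Erausquin and Klartag, 2015). The lower bound is an explicit laminate, in the spirit of Conti et al. (2005).

## 2 Preliminaries

Throughout, $\mathcal Z\subseteq\mathbb R^d$ is convex, and a convex body is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm and $h_{\mathcal B}(p)=\max_{y\in\mathcal B}\langle y,p\rangle$. The range of a function is its supremum minus its infimum.

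An operator $H$ is monotone if $\langle H(z_b)-H(z_a),z_b-z_a\rangle\ge0$ for all $z_a,z_b$. Its symmetrized Jacobian is $E_H=\frac12(\nabla H+\nabla H^\top)$. On a segment we write $z_t=z_a+t(z_b-z_a)$. The divergence and the two relative conditions below are those of Vyas and Bullins (2026).

**Definition 2.1 (Generalized Bregman divergence and diameter).** For monotone $H$, let

$$\omega_H(z_b,z_a)=\int_0^1\langle H(z_t)-H(z_a),z_b-z_a\rangle\,dt .$$

The diameter of $H$ is the supremum of $\omega_H(z_b,z_a)+\omega_H(z_a,z_b)$, that is,

$$\Omega(H)=\sup_{z_a,z_b\in\mathcal Z}\langle H(z_b)-H(z_a),z_b-z_a\rangle .$$

**Definition 2.2 (Operator relative conditions).** An operator $F$ is $L$-relatively smooth with respect to $H$ if $LH-F$ is monotone. It is $L$-relatively Lipschitz with respect to $H$ if, for all $z_a,z_b,z_c\in\mathcal Z$,

$$\langle F(z_c)-F(z_b),z_a-z_b\rangle\le L\big(\omega_H(z_b,z_c)+\omega_H(z_a,z_b)\big).$$

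We state our comparison in a form that allows both objects to be nonsmooth.

**Definition 2.3 (Domination).** A convex function $\phi$ dominates $H$ on $\mathcal Z$ if, for all $z_a,z_b\in\mathcal Z$, the function

$$t\mapsto\phi(z_t)-\int_0^t\langle H(z_s),z_b-z_a\rangle\,ds \tag{3}$$

is convex on $[0,1]$.

For differentiable $\phi$ and continuous $H$, this says exactly that $H$ is $1$-relatively smooth with respect to $\nabla\phi$. Domination is preserved when the functions converge pointwise and the line integrals of the operators converge.

**Lemma 2.4.** *If $H$ is continuous, $\phi$ dominates $H$, and $\theta\in\partial\phi(z_a)$, then*

$$\omega_H(z_b,z_a)\le\phi(z_b)-\phi(z_a)-\langle\theta,z_b-z_a\rangle .$$

Thus both conditions of Definition 2.2 pass from $H$ to $\phi$ with the same $L$.

The next two lemmas collect standard facts. Call $A:\mathbb R^d\to\mathbb R^d$ *regular* if it is smooth, its first and second derivatives are bounded, and $E_A\succeq cI$ for some $c>0$. Fix a smooth even probability density $\chi$ supported in the unit ball, and put $\chi_\epsilon=\epsilon^{-d}\chi(\cdot/\epsilon)$.

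**Lemma 2.5 (Smoothing).** *Let $\mathcal B$ be a convex body. Every monotone $H:\mathcal Z\to\mathcal B$ extends to a monotone map $\mathbb R^d\to\mathcal B$. For such an extension, the operators*

$$A_\epsilon(z)=(H*\chi_\epsilon)(z)+\epsilon z$$

*are regular, and their integrals over every segment converge to that of $H$ as $\epsilon\to0$.*

**Lemma 2.6 (Solvability).** *Let $A$ be regular and $D$ a bounded smooth domain. Let $w:\mathbb R^d\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ be smooth and Lipschitz, with $g$ bounded and nondecreasing. There is $u\in C(\overline D)\cap C^2(D)$ with*

$$\operatorname{div}A(\nabla u)=g(u-w)\ \text{ in }D,\qquad u=w\ \text{ on }\partial D .$$

*If a ball of radius $2$ lies in $D$, then $\nabla u$ is bounded in $C^{1,\alpha}$ on the concentric unit ball. The bound and $\alpha>0$ depend only on $d,A,g,w$ and an upper bound for $\sup_D|u-w|$.*

Appendix A contains the proofs for this section.

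## 3 Dominating Mirror Maps

For smooth objects, we must solve the matrix inequality $\nabla^2\phi\succeq E_H$. We strengthen it to the scalar inequality

$$\operatorname{tr}\big((\nabla^2\phi)^{-1}E_H\big)\le1 .$$

In terms of the conjugate $u=\phi^*$, the left side is $\operatorname{div}H(\nabla u)$. Because this is a divergence, its averages are controlled by the values of $H$ alone. The following lemma makes the reduction precise, and shows that $u$ need not be convex.

**Lemma 3.1 (Contact lemma).** *Let $A$ be regular and $D$ open, and let $u\in C(\overline D)\cap C^2(D)$ satisfy $\operatorname{div}A(\nabla u)\le1$. Suppose that, for every $z$ in an open convex set $U$, the supremum*

$$\phi(z)=\sup_{p\in\overline D}\ \{\langle z,p\rangle-u(p)\}$$

*is attained in $D$. Then $\phi$ dominates $A$ on $U$.*

A vector field with values in $\mathcal B$ has flux at most $d\rho^{d-1}\operatorname{vol}(\mathcal B)$ out of $\rho\mathcal B$, whose volume is $\rho^d\operatorname{vol}(\mathcal B)$. For $\rho>d$, such a field cannot have divergence one. The solution of $\operatorname{div}A_\epsilon(\nabla u)=1$ with zero boundary values must therefore become very deep as $\epsilon\to0$. This forces the maximizers in Lemma 3.1 into the interior and gives our first theorem.

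**Theorem 3.2 (Bounded operators).** *Let $\mathcal B\subset\mathbb R^d$ be a convex body and $H:\mathcal Z\to\mathcal B$ monotone. There is a convex $\phi:\mathbb R^d\to\mathbb R$ that dominates $H$ on $\mathcal Z$ and satisfies*

$$\partial\phi(z)\subseteq d\,\mathcal B\qquad\forall z\in\mathbb R^d.$$

*In particular, if $\|H\|_*\le G$ for the dual of a norm $\|\cdot\|$, then $\phi$ can be taken $dG$-Lipschitz in $\|\cdot\|$.*

Operators that blow up at the boundary or at infinity are handled by patching.

**Corollary 3.3.** *Every monotone operator on an open convex subset of $\mathbb R^d$ is dominated there by a finite convex function.*

Adding a skew-symmetric linear map can make $H$ arbitrarily large without changing $\omega_H$. Our second theorem depends only on the divergence, and involves no norm.

**Theorem 3.4 (Bounded diameter).** *Let $H$ be continuous and monotone on a convex body $\mathcal Z\subset\mathbb R^d$. Then $H$ is dominated by a lower semicontinuous convex function*

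$$\phi:\mathcal Z\to[0,\,4d\,\Omega(H)].$$

*If $H\in C^1(\mathcal Z)$, then $\phi$ can be made smooth and strongly convex with an arbitrarily small increase in range.*

Appendix B contains the proofs for this section.

## 4 Variational Inequalities, Martingales and Singular Sets

We first use the mirror map of Theorem 3.4 in a dual form of mirror prox, which does not require differentiability.

> **Algorithm 1: Mirror prox with a dominating mirror map**
>
> **Input:** $F$, $L$, and the function $\phi$ of Theorem 3.4.
>
> Fix a selection $Q(\theta)\in\arg\max_{z\in\mathcal Z}\{\langle\theta,z\rangle-\phi(z)\}$, and set $\theta_1=0$.
>
> **For** $k=1,\dots,K$:
> 1. $z_k=Q(\theta_k)$
> 2. $z_{k+1/2}=Q(\theta_k-F(z_k)/L)$
> 3. $\theta_{k+1}=\theta_k-F(z_{k+1/2})/L$
>
> **Return** $z_{\rm out}=\frac1K\sum_{k=1}^Kz_{k+1/2}$.

**Theorem 4.1 (No error floor).** *Let $H$ be continuous and monotone on a convex body $\mathcal Z$. Let $F$ be monotone and $L$-relatively Lipschitz with respect to $H$. Then Algorithm 1 satisfies*

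$$\langle F(z),z_{\rm out}-z\rangle\le\frac{4dL\,\Omega(H)}K\qquad\forall z\in\mathcal Z .$$

A deterministic path can accumulate an unbounded line integral of $H$ by repeating a loop. In expectation, a bounded martingale cannot.

**Corollary 4.2 (Martingale inequality).** *Let $H$ be continuous and monotone on $\mathcal Z$, with $\|H\|_*\le G$. Every martingale $M_0,\dots,M_n$ in $\mathcal Z$ satisfies*

$$\mathbb E\sum_{k<n}\int_{M_k}^{M_{k+1}}H(r)^\top dr=\mathbb E\sum_{k<n}\omega_H(M_{k+1},M_k)\le dG\;\mathbb E\|M_n-M_0\|.$$

We now allow set-valued operators, and write $\dim$ for affine dimension. A *d.c. surface* of dimension $j$ is, after permuting coordinates, the graph of a map $\mathbb R^j\to\mathbb R^{d-j}$ whose components are differences of convex functions.

**Corollary 4.3 (Singular sets).** *For every monotone $T:\mathbb R^d\rightrightarrows\mathbb R^d$, there is a Lipschitz convex $\phi:\mathbb R^d\to\mathbb R$ with*

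$$\dim T(z)\le\dim\partial\phi(z)\qquad\text{whenever }T(z)\neq\emptyset .$$

*Consequently, for $1\le k<d$, a set lies in $\{z:\dim T(z)\ge k\}$ for some monotone $T$ if and only if it is covered by countably many d.c. surfaces of dimension $d-k$.*

Appendix C contains the proofs for this section.

## 5 Examples and Analysis

### 5.1 The factor $d$ is necessary

For the identity operator, the trace inequality of Section 3 leads to $\frac d2|z|^2$, although $\frac12|z|^2$ would do. An arbitrarily small perturbation makes this loss unavoidable.

**Theorem 5.1.** *For every $d\ge1$ and $\epsilon>0$, there is a smooth monotone $H$ on the Euclidean unit ball with $|H(z)-z|\le\epsilon$ and the following property. Every convex function that dominates $H$ there has Lipschitz constant at least $d-\epsilon$ and range at least $d/2-\epsilon$.*

This operator has $|H|\le1+\epsilon$ and $\Omega(H)\le4+4\epsilon$. Hence the constant $d$ in Theorem 3.2 is optimal, and the best constant in Theorem 3.4 lies between $d/8$ and $4d$. The integrals of $H$ around triangles are at most $6\epsilon$, so being nearly conservative does not help.

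### 5.2 Relative strong monotonicity does not transfer

The linear rate studied by Vyas and Bullins (2026) also assumes that $F-mH$ is monotone for some $m>0$. Transferring this assumption would require a mirror map below $H$. The next example is a polynomial instance of the obstruction studied by Borwein and Wiersma (2007).

**Example 5.2.** The operator $H(x,y)=(x+y^2,\ y^3/3)$ is strictly monotone. If $\phi$ is convex and differentiable on an open convex set, and $H-m\nabla\phi$ is monotone there for some $m>0$, then $\phi$ is affine.

Appendix D contains the proofs for this section.

## 6 Conclusion

For relative smoothness and relative Lipschitzness, a mirror operator on $\mathbb R^d$ can be exchanged for a mirror map, and the worst-case price is linear in $d$. For relative strong monotonicity, no such exchange is possible even in the plane. It remains to find the exact constant in Theorem 3.4, and to identify operators whose dominating mirror maps can be evaluated efficiently.

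# Appendix

## A Proofs for Section 2

**Proof of Lemma 2.4.** Let $v=z_b-z_a$ and let $k$ be the function (3). By convexity, for $0<t\le1$,

$$k(1)-k(0)\ge\frac{k(t)-k(0)}t\ge\langle\theta,v\rangle-\frac1t\int_0^t\langle H(z_s),v\rangle\,ds .$$

Let $t\to0$ and rearrange. ∎

**Proof of Lemma 2.5.** We use the theorem of Debrunner and Flor (1964): if $M\subseteq\mathbb R^d\times\mathcal B$ is a monotone set and $z\in\mathbb R^d$, then $M\cup\{(z,y)\}$ is monotone for some $y\in\mathcal B$. By Zorn's lemma, $M$ lies in a monotone subset of $\mathbb R^d\times\mathcal B$ with full domain. A selection of this set gives the extension.

The extension is bounded and, being monotone, continuous almost everywhere. So $H*\chi_\epsilon$ is monotone, has values in $\mathcal B$, and has bounded derivatives of all orders. Hence $A_\epsilon$ is regular.

Fix a line $z_t=z+tv$ and put $a(t)=\langle H(z_t),v\rangle$, a nondecreasing function. If $|y-z_t|\le\epsilon$ and $s>0$, monotonicity between $y$ and $z_{t\pm s}$ gives

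$$a(t-s)-\frac{\epsilon\operatorname{diam}\mathcal B}s\le\langle H(y),v\rangle\le a(t+s)+\frac{\epsilon\operatorname{diam}\mathcal B}s .$$

Thus $\langle A_\epsilon(z_t),v\rangle\to a(t)$ at every continuity point of $a$. Dominated convergence finishes the proof. ∎

**Proof of Lemma 2.6.** This is classical. Theorem numbers refer to Gilbarg and Trudinger (2001).

The map $v\mapsto-\operatorname{div}A(\nabla w+\nabla v)+g(v)$ is Lipschitz and strongly monotone from $H^1_0(D)$ to its dual. It has a zero $v$ by the Browder–Minty theorem. Put $u=w+v$ and $f=g(v)$, so that $f$ is bounded.

The function $u$ solves $\operatorname{div}(a\nabla u)=f$, where $a=\int_0^1\nabla A(t\nabla u)\,dt$ is bounded and uniformly elliptic. Hence $u\in C(\overline D)$ by Theorem 8.29. Caccioppoli's inequality bounds $\nabla u$ locally in $L^2$ in terms of $\sup|f|$ and the local oscillation of $u$.

Difference quotients give $u\in H^2_{\rm loc}$ and $\operatorname{div}(\nabla A(\nabla u)\nabla\partial_ku)=\partial_kf$. The De Giorgi–Nash estimate (Theorem 8.24) then bounds $\nabla u$ locally in $C^\alpha$. The equation $\operatorname{tr}(E_A(\nabla u)\nabla^2u)=f$ now has Hölder coefficients and right side. Schauder theory (Theorems 9.19 and 6.2) gives the stated regularity and bound. ∎

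## B Proofs for Section 3

We repeatedly use the identity $\operatorname{div}A(\nabla u)=\operatorname{tr}(E_A(\nabla u)\nabla^2u)$.

**Proof of Lemma 3.1.** Fix $z\in U$ and a maximizer $p\in D$. Then $\nabla u(p)=z$ and $B=\nabla^2u(p)\succeq0$. Put $E=E_A(z)$. The matrix $E^{1/2}BE^{1/2}$ is positive semidefinite with trace at most one. It is therefore at most $I$, and so $EBE\preceq E$.

For a direction $v$, use $p+tEv$ as a competitor in the definition of $\phi(z+tv)$:

$$\begin{aligned}\phi(z+tv)&\ge\phi(z)+t\langle p,v\rangle+t^2v^\top Ev-\tfrac{t^2}2v^\top EBEv+o(t^2)\\&\ge\phi(z)+t\langle p,v\rangle+\tfrac{t^2}2v^\top Ev+o(t^2).\end{aligned}$$

The second derivative of $t\mapsto\int_0^t\langle A(z+sv),v\rangle\,ds$ at zero is $v^\top Ev$. So on any segment in $U$, the continuous function $k$ in (3) satisfies

$$\liminf_{s\to0}\frac{k(t+s)+k(t-s)-2k(t)}{s^2}\ge0\qquad\forall t\in(0,1).$$

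For $c>0$ and affine $\ell$, the function $k(t)+ct^2-\ell(t)$ then has no interior local maximum. Hence $k(t)+ct^2$ lies below its chords. Letting $c\to0$ shows that $k$ is convex. ∎

**Proof of Theorem 3.2.** Adding a constant to $H$ or a linear function to $\phi$ does not affect domination. We may therefore assume $0\in\operatorname{int}\mathcal B$. Take $A_\epsilon$ from Lemma 2.5, and fix $\rho>\rho'>d$.

*Step 1: a test function.* Let $\gamma$ be the gauge of $\mathcal B$, and set

$$\zeta_0=(\rho'-\max\{\gamma,d\})_+=\int_d^{\rho'}\mathbf 1_{r\mathcal B}\,dr .$$

For $y\in\mathcal B$ we have $\langle y,\nabla\gamma\rangle\le\gamma(y)\le1$ wherever $\gamma$ is differentiable. Therefore

$$\int h_{\mathcal B}(-\nabla\zeta_0)\le\operatorname{vol}\{d<\gamma<\rho'\}=\operatorname{vol}(\mathcal B)\int_d^{\rho'}d\cdot r^{d-1}\,dr<\operatorname{vol}(\mathcal B)\int_d^{\rho'}r^d\,dr=\int\zeta_0 .$$

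Mollification preserves the right side and, by Jensen's inequality, does not increase the left side. We obtain $\zeta\in C_c^\infty(\operatorname{int}\rho\mathcal B)$ with

$$c:=\int\zeta-\int h_{\mathcal B}(-\nabla\zeta)>0 .$$

Fix a smooth domain $D$ with $\operatorname{supp}\zeta\subset D\subseteq\rho\mathcal B$.

*Step 2: a deep solution.* By Lemma 2.6, solve $\operatorname{div}A_\epsilon(\nabla u_\epsilon)=1$ in $D$, with $u_\epsilon=0$ on $\partial D$. At an interior maximum the left side would be nonpositive, so $u_\epsilon\le0$. Testing against $\zeta$ gives

$$\int\zeta=\int\big\langle(H*\chi_\epsilon)(\nabla u_\epsilon),-\nabla\zeta\big\rangle+\epsilon\int u_\epsilon\,\Delta\zeta .$$

Since $H*\chi_\epsilon$ has values in $\mathcal B$, it follows that

$$-\min u_\epsilon\ge\frac{c}{\epsilon\|\Delta\zeta\|_{L^1}}\longrightarrow\infty\qquad(\epsilon\to0).$$

*Step 3: conjugation.* Let $\phi_\epsilon(z)=\max_{p\in\overline D}\{\langle z,p\rangle-u_\epsilon(p)\}$. If $|z|\operatorname{diam}D<-\min u_\epsilon$, a minimizer of $u_\epsilon$ gives a larger value than every boundary point. By Lemma 3.1, $\phi_\epsilon$ dominates $A_\epsilon$ on a ball about the origin whose radius tends to infinity. Since $D\subseteq\rho\mathcal B$, we also have

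$$\phi_\epsilon(z)-\phi_\epsilon(z')\le\rho\,h_{\mathcal B}(z-z')\qquad\forall z,z'.$$

By the Arzelà–Ascoli theorem, a subsequence of $\phi_\epsilon-\phi_\epsilon(0)$ converges locally uniformly. The limit satisfies the same inequality, and it dominates $H$ by Lemma 2.5.

A second subsequential limit, as $\rho\downarrow d$, gives a dominating $\phi$ with $\phi(z)-\phi(z')\le d\,h_{\mathcal B}(z-z')$. All its subgradients lie in $d\mathcal B$. ∎

**Proof of Corollary 3.3.** We patch as in Hartman (1959). Exhaust the domain by convex bodies $\mathcal Z_n\subset\operatorname{int}\mathcal Z_{n+1}$, $n\ge1$. A monotone operator is locally bounded in the interior of its domain. So Theorem 3.2 gives a convex $\phi_n$ on $\mathbb R^d$ that dominates $H$ on $\mathcal Z_{n+3}$. Put

$$\psi_n=\max\Big\{0,\ \phi_n-\max_{\mathcal Z_n}\phi_n+\Lambda_n\operatorname{dist}(\cdot,\mathcal Z_n)\Big\}.$$

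Choose $\Lambda_n>0$ so that the second entry is positive on the compact shell $\mathcal Z_{n+2}\setminus\operatorname{int}\mathcal Z_{n+1}$. Then $\psi_n$ is convex, vanishes on $\mathcal Z_n$, and dominates $H$ near each point of the shell.

The locally finite sum $\phi_1+\sum_n\psi_n$ dominates $H$ near every point. This suffices, because convexity on an interval is a local property. ∎

**Proof of Theorem 3.4.** Steps 1–4 treat a regular operator $A$. Write $h=h_{\mathcal Z}$, and let $\Omega>0$ be the diameter of $A$ on $\mathcal Z$.

*Step 1: a penalized obstacle problem.* The Hessian of $h*\chi_R$ is $O(1/R)$. Fix $R$ so large that $\bar w=h*\chi_R+2$ satisfies $\operatorname{div}A(\nabla\bar w)\le\frac12$. Since $h$ is convex and Lipschitz, $h+2\le\bar w\le h+C_0$ for some $C_0$.

For $0<\eta\le1$, let $w$ be a mollification of $h$ with $h\le w\le h+\eta$. Take $g$ as in Lemma 2.6, negative on $(-\infty,0)$, with $g(s)=1-e^{-s/\eta}$ for $s\ge0$. On a large ball, with boundary values $w$, solve

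$$\operatorname{div}A(\nabla u)=g(u-w). \tag{4}$$

At a negative interior minimum of $u-w$, the left side of (4) would be nonnegative and the right side negative. At a positive interior maximum of $u-\bar w$, the left side would be at most $\frac12$ and the right side at least $g(1)>\frac12$. Hence $w\le u\le\bar w$.

Let the radius tend to infinity and use the interior estimate of Lemma 2.6. We obtain a solution $u\in C^2(\mathbb R^d)$ of (4), with bounded Hessian and

$$h\le w\le u\le h+C_0 .$$

The constant $C_0$ does not depend on $\eta$.

*Step 2: the solution is convex.* Put $v=u-w$, which takes values in $[0,C_0]$, and let

$$\Gamma(p,q)=u\Big(\frac{p+q}2\Big)-\frac{u(p)+u(q)}2 .$$

Then $\Gamma\le C_0$, because $w$ is convex. Suppose that $s=\sup\Gamma>0$. For small $\kappa>0$, let $(p,q)$ maximize

$$\Gamma(p,q)-\kappa\sqrt{1+|p|^2}-\kappa\sqrt{1+|q|^2},$$

and put $r=(p+q)/2$. Then $\Gamma(p,q)\ge s/2$.

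By the first-order conditions, $\nabla u(p)$ and $\nabla u(q)$ are within $2\kappa$ of $\nabla u(r)$. The second-order condition for a common translation of $p$ and $q$ gives

$$\nabla^2u(r)\preceq\tfrac12\big(\nabla^2u(p)+\nabla^2u(q)\big)+2\kappa I .$$

Take the trace against $E_A(\nabla u(r))$. Since $E_A$ is Lipschitz, $\nabla^2u$ is bounded, and $g$ is concave on $[0,\infty)$, equation (4) yields

$$g(v(r))\le\frac{g(v(p))+g(v(q))}2+O(\kappa)\le g\Big(\frac{v(p)+v(q)}2\Big)+O(\kappa).$$

On the other hand, $v(r)\ge\frac12(v(p)+v(q))+s/2$ by convexity of $w$. As $g'$ has a positive lower bound on $[0,C_0]$, this is a contradiction for small $\kappa$. Thus $u$ is convex.

*Step 3: removing the penalty.* Call this solution $u_\eta$. Convexity and $u_\eta\le h+C_0$ give $\nabla u_\eta\in\mathcal Z$. If $E_A\succeq cI$, then (4) gives $0\preceq\nabla^2u_\eta\preceq I/c$.

So a subsequence converges in $C^1_{\rm loc}$ as $\eta\to0$. The limit $u$ is convex, has a Lipschitz gradient with values in $\mathcal Z$, and satisfies $h\le u\le h+C_0$. Put $\phi=u^*$, so that $-C_0\le\phi\le0$ on $\mathcal Z$.

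For $z\in\operatorname{int}\mathcal Z$ there is $c_z>0$ with $h(p)-\langle z,p\rangle\ge c_z|p|$. The supremum defining $u_\eta^*(z)$ is therefore attained in the ball $|p|\le C_0/c_z$. By Lemma 3.1, $u_\eta^*$ dominates $A$ on $\operatorname{int}\mathcal Z$. Also $u_\eta^*\to\phi$ there, so $\phi$ dominates $A$ on $\operatorname{int}\mathcal Z$.

Let $O=\{u>h\}$. The right side of (4) is nonnegative and tends to one locally uniformly on $O$. Passing to the limit in distributions gives

$$\operatorname{div}A(\nabla u)\ge\mathbf 1_O\quad\text{almost everywhere}. \tag{5}$$

If $p\notin O$, then $u(tp)-th(p)$ is minimized over $t>0$ at $t=1$. Hence $\langle\nabla u(p),p\rangle=h(p)=u(p)$, which means that

$$\phi(\nabla u(p))=0\qquad\forall p\notin O. \tag{6}$$

*Step 4: the range.* Let $m=-\inf_{\mathcal Z}\phi$, which is finite. Fix $z\in\operatorname{int}\mathcal Z$ and $\tau=2\Omega$. Let $\pi$ be the probability measure with density proportional to $\exp\big((\langle z,p\rangle-u(p))/\tau\big)$. This density decays exponentially. Integration by parts gives, for every Lipschitz vector field $V$,

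$$\tau\,\mathbb E_\pi\operatorname{div}V=\mathbb E_\pi\langle V,\nabla u-z\rangle .$$

First take $V=A(\nabla u)-A(z)$. By (5) and the definition of $\Omega$, we get $\tau\pi(O)\le\Omega$. Thus $\pi(O)\le\frac12$.

Next take $V(p)=p$. Using $p\in\partial\phi(\nabla u(p))$ and then (6), we get

$$\tau d=\mathbb E_\pi\langle p,\nabla u-z\rangle\ge\mathbb E_\pi\,\phi(\nabla u)-\phi(z)\ge-\frac m2-\phi(z).$$

By convexity, $\phi$ has the same infimum on $\mathcal Z$ and on its interior. Taking the supremum over $z$ gives $m/2\le\tau d$, that is, $m\le4d\Omega$.

*Step 5: continuous operators.* The operator $H$ is bounded, so Lemma 2.5 applies. Let $\mathcal Z_\epsilon$ consist of the points whose closed $\epsilon$-ball lies in $\mathcal Z$. On $\mathcal Z_\epsilon$, the diameter of $A_\epsilon$ is at most $\Omega(H)+\epsilon(\operatorname{diam}\mathcal Z)^2$.

Steps 1–4 give convex functions that dominate $A_\epsilon$ on $\operatorname{int}\mathcal Z_\epsilon$. After adding constants, their values lie in $[0,4d\Omega(H)+o(1)]$. A subsequence converges locally uniformly on $\operatorname{int}\mathcal Z$ to a function $\phi$ that dominates $H$ there.

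Translate so that $0\in\operatorname{int}\mathcal Z$. The lower semicontinuous extension of $\phi$ to $\mathcal Z$ is $\phi(z)=\lim_{\lambda\uparrow1}\phi(\lambda z)$. It obeys the same bounds. Since $H$ is continuous, domination passes from the segments $[\lambda z_a,\lambda z_b]$ to $[z_a,z_b]$.

Finally, let $H\in C^1(\mathcal Z)$ and $\kappa>0$. For $\lambda<1$ and small $\epsilon$, the smooth function $(\phi*\chi_\epsilon)(\lambda z)$ dominates $\lambda(H*\chi_\epsilon)(\lambda z)$ on $\mathcal Z$. If $\lambda$ is close enough to one and $\epsilon$ is small enough, the Jacobian of this operator is uniformly within $\kappa$ of $\nabla H$. Adding $\frac\kappa2|z|^2$ gives a smooth, strongly convex function that dominates $H$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Given Lemma 2.4, the argument is the standard one (Cohen et al., 2021). Put $D_\theta(z)=\phi(z)+\phi^*(\theta)-\langle\theta,z\rangle$. Since $\theta\in\partial\phi(Q(\theta))$, Lemma 2.4 gives

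$$D_\theta(z)\ge\omega_H(z,Q(\theta))\ge0 .$$

Write $y=z_{k+1/2}$ and $\theta'=\theta_k-F(z_k)/L$. Expanding, and using $D_{\theta'}(y)=D_{\theta_{k+1}}(z_{k+1})=0$, we find

$$\begin{aligned}\langle F(y),y-z\rangle={}&L\big(D_{\theta_k}(z)-D_{\theta_{k+1}}(z)\big)\\&+\langle F(z_k)-F(y),z_{k+1}-y\rangle-L\big(D_{\theta_k}(y)+D_{\theta'}(z_{k+1})\big).\end{aligned}$$

The second line is nonpositive by relative Lipschitzness. The left side is at least $\langle F(z),y-z\rangle$ by monotonicity. Sum over $k$, divide by $K$, and use $D_0(z)=\phi(z)-\min\phi\le4d\Omega(H)$. ∎

**Proof of Corollary 4.2.** The equality holds because $\langle H(M_k),M_{k+1}-M_k\rangle$ has mean zero. Take $\phi$ from Theorem 3.2, and let $\theta_k$ be the element of $\partial\phi(M_k)$ of least Euclidean norm. By Lemma 2.4,

$$\omega_H(M_{k+1},M_k)\le\phi(M_{k+1})-\phi(M_k)-\langle\theta_k,M_{k+1}-M_k\rangle .$$

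The last term has mean zero, since $\theta_k$ is a bounded measurable function of $M_k$. Sum over $k$ and use that $\phi$ is $dG$-Lipschitz. ∎

**Proof of Corollary 4.3.** For $n\ge1$, let $T_n(z)=\{y\in T(z):|y|\le n\}$. As in Lemma 2.5, extend $T_n$ to a monotone operator with full domain and values in the same ball. Let $H_n$ be a selection of the extension. Theorem 3.2 gives a $dn$-Lipschitz convex $\phi_n$ that dominates $H_n$, with $\phi_n(0)=0$.

Let $y,y'\in T_n(z)$, $v\in\mathbb R^d$ and $t>0$. Domination and then monotonicity give

$$\phi_n(z+tv)+\phi_n(z-tv)-2\phi_n(z)\ge\int_0^t\langle H_n(z+sv)-H_n(z-sv),v\rangle\,ds\ge t\langle y-y',v\rangle .$$

Divide by $t$ and let $t\to0$. The left side tends to the support function of $\partial\phi_n(z)-\partial\phi_n(z)$ at $v$. Hence $y-y'\in\partial\phi_n(z)-\partial\phi_n(z)$.

The function $\phi=\sum_n2^{-n}\phi_n$ is convex and Lipschitz, and $\partial\phi(z)$ contains a translate of each $2^{-n}\partial\phi_n(z)$. So $T(z)-T(z)$ lies in the span of $\partial\phi(z)-\partial\phi(z)$. This proves the first claim.

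Zajíček (1979) proved that a set lies in $\{\dim\partial\phi\ge k\}$ for some convex $\phi:\mathbb R^d\to\mathbb R$ if and only if it is covered by countably many d.c. surfaces of dimension $d-k$. Since subdifferentials are monotone, both directions of the second claim follow. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** Fix a small $\kappa>0$. Let $s:\mathbb R\to[-1,1]$ be smooth and $1$-periodic, with mean zero and mean square $\mu\ge1-\kappa$. Put $S(t)=\int_0^ts$, so that $|S|\le1$. In this proof, subscripts denote coordinates. For large $N$, define

$$H_i(z)=(1+\kappa)z_i+2\,s(N^iz_i)\sum_{j>i}N^{-j}S(N^jz_j),\qquad i=1,\dots,d.$$

On the unit ball, $|H(z)-z|\le\kappa+2\sqrt d/(N-1)$.

Let $a=a(z)$ be the vector with entries $a_i=s(N^iz_i)$. The off-diagonal entries of $E_H$ are $a_ia_j$. Its diagonal entries are at least $1+\kappa-2\|s'\|_\infty/(N-1)$. For large $N$, therefore,

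$$E_H(z)\succeq aa^\top+\tfrac\kappa2I ,$$

and $H$ is monotone. Choose $\sigma=\sigma(z)\in\{\pm1\}^d$ with $\sigma_ia_i=|a_i|$. Then

$$\sigma^\top E_H(z)\sigma>\Big(\sum_i|a_i|\Big)^2\ge2d\sum_i|a_i|-d^2\ge\sum_id\,(2a_i^2-1). \tag{7}$$

Define $\psi(z)=\sum_i\psi_i(z_i)$ by $\psi_i''(t)=d\,(2s(N^it)^2-1)$ and $\psi_i(0)=\psi_i'(0)=0$. The right side of (7) equals $\sigma^\top\nabla^2\psi(z)\sigma$. By periodicity,

$$|\nabla\psi(z)-d(2\mu-1)z|\le2d^{3/2}/N. \tag{8}$$

Suppose that $\phi$ dominates $H$. At every interior point $z$, domination and (7) show that $t\mapsto(\phi-\psi)(z+t\sigma(z))$ is strictly convex near $t=0$. Hence $\phi-\psi$ has no interior local maximum.

For $r<1$, its maximum on the ball of radius $r$ is thus attained at some $y$ with $|y|=r$. Consequently,

$$\phi(y)-\phi(ty)\ge\psi(y)-\psi(ty)\qquad\forall t\in[0,1].$$

Take $t=0$ to bound the range, and let $t\uparrow1$ to bound the Lipschitz constant. Using (8) and letting $r\uparrow1$, we obtain

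$$\operatorname{range}\phi\ge\frac{d(1-2\kappa)}2-\frac{2d^{3/2}}N,\qquad\operatorname{Lip}\phi\ge d(1-2\kappa)-\frac{2d^{3/2}}N .$$

Choose $\kappa$ small and then $N$ large. ∎

**Proof of the statement in Example 5.2.** For two points with difference $(v_1,v_2)$ and mean second coordinate $\bar y$, direct expansion gives

$$\langle H(z_b)-H(z_a),z_b-z_a\rangle=(v_1+\bar yv_2)^2+v_2^4/12 .$$

So $H$ is strictly monotone.

The matrix $E_H=\begin{pmatrix}1&y\\y&y^2\end{pmatrix}$ has rank one, and the hypotheses give $0\preceq m\nabla^2\phi\preceq E_H$ in distributions. Hence there is a bounded function $a$ with

$$\phi_{xx}=a,\qquad\phi_{xy}=ya,\qquad\phi_{yy}=y^2a .$$

Equality of mixed distributional derivatives gives $a_y=ya_x$ and $a+ya_y=y^2a_x$. Substituting the first equation into the second yields $a=0$, so $\phi$ is affine. ∎
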